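\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{\sc Theorem}
\newtheorem{lemma}{\sc Lemma}
\newtheorem{corollary}{\sc Corollary}
\newenvironment{proof}{\par\noindent{\sf Proof.}}{\hspace*{\fill}$\Box$\par\vspace{1ex}}

\title{\bf Compressibility of Time-Bounded Incompressible Recursively Enumerable Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Barzdins constructed a recursively enumerable (r.e.) set whose first $n$ bits have Kolmogorov complexity at least $\log n-O(1)$ for every $n$. We determine what remains of this bound when the same bits must be almost incompressible within a given total recursive time bound $t$, at least a fixed polynomial. If their $t$-bounded complexity given $n$ is $n-O(\log n)$, then the best bound that an r.e.\ set can meet for every $n$ is $\frac12\log n-\log\log n$; for $n-O(\log^a n)$, with rational $a\ge1$, it is $\frac12\log n+\frac12\min\{3a-5,a-1\}\log\log n$; and for $n-O(n^a)$, with rational $0<a<1$, it is $\frac{1+a}{2}\log n$. All three are exact up to an additive constant. Moreover, for nondecreasing total recursive $g$, there is for every $t$ a $t$-random r.e.\ set whose first $n$ bits have prefix complexity at least $g(n)-O(1)$ if and only if $\sum_n4^{g(n)}/n^2$ converges.
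\end{abstract}

\section{Introduction}

A string can have a very short description and yet have no short description that can be decoded quickly. To measure this, fix a universal Turing machine $U$. The {\em Kolmogorov complexity} $C(x|y)$ is the least length of a program from which $U$, given $y$, computes $x$. We write $C(x)$ when $y$ is the empty string $\epsilon$. For a total recursive function $t$, the {\em time-bounded complexity} $C^t(x|y)$ admits only programs that finish within $t(|x|)$ steps. The {\em prefix complexity} $K(x)$ is the analogue of $C(x)$ for self-delimiting programs. See \cite{DH10,LV08} for background.

We call an infinite binary sequence $\chi=\chi_1\chi_2\ldots$ an {\em r.e.\ sequence} if $\{i:\chi_i=1\}$ is recursively enumerable, and we write $\chi_{1:n}$ for its first $n$ bits.

\subsection{Related Work}

The basic facts about r.e.\ sequences are due to Barzdins \cite{Ba68}. We give them in terms of $C$, as in \cite{DKV09}.

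\begin{lemma}\label{lem.barzdins}
{\rm (i)} Every r.e.\ sequence has $C(\chi_{1:n}|n)\le\log n+O(1)$.

{\rm (ii)} Some r.e.\ sequence has $C(\chi_{1:n})\ge\log n-O(1)$ for every $n$.

{\rm (iii)} Some r.e.\ sequence has, for each total recursive $t$, a constant $c_t>0$ such that $C^t(\chi_{1:n}|n)\ge c_tn$ for every $n$.
\end{lemma}

Every r.e.\ sequence has $C(\chi_{1:n})\le2\log n+O(1)$, and Kummer \cite{Ku96} showed that this can be attained for infinitely many $n$. The sets in item (ii) are characterized in \cite{BHLM13}, and the Turing degrees of those in item (iii) are determined in \cite{HKM13}.

Daylight, Koolen, and Vit\'anyi \cite{DKV09} exchanged the quantifiers in item (iii) and obtained a constant that does not depend on $t$. For every $t$ they construct logarithmically compressible sequences, among them recursive ones, with $C^t(\chi_{1:n}|n)\ge\frac14n-\log n$. By itself, this bound can be raised to $n-O(\log n)$ with known methods, namely recursive sequences that pass all tests of a given running time \cite{Sc71,Ko86}. It cannot be raised beyond $n-\log n+O(1)$, because Martin-L\"of's argument for complexity oscillations \cite{ML71} works in polynomial time.

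A recursive sequence, however, holds only a bounded amount of information. We ask how far the bound of \cite{DKV09} can be raised for r.e.\ sequences that hold as much information as possible, in the sense of item (ii). The two requirements turn out to conflict: an r.e.\ sequence that is almost incompressible in bounded time must be unusually compressible in unbounded time. We know of no earlier result on this trade-off.

Several tools are borrowed. Describing an r.e.\ sequence by its number of ones is Barzdins's idea, and storing part of a description in the length of the string is Martin-L\"of's. Diagonalization against a martingale and the leftmost path of an effectively closed class are standard \cite{Sc71,DH10}. That about $\sqrt n$ changes can be hidden among $n$ random bits is the square root law of steganography \cite{FKF09}, and placing one change at random in each of many intervals is used for this purpose in \cite{BG17}. The sum of squares in our constructions is the one familiar from Kakutani's theorem \cite{Ka48}.

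\subsection{Present Results}

For rational $a>0$ consider the requirement
\begin{equation}\label{eq.hyp}
C^t(\chi_{1:n}|n)\ \ge\ n-\log n-O(\log^an),
\end{equation}
and define
\[
b(a)=\begin{cases}(a-3)/2&\text{if }0<a\le1,\\ (3a-5)/2&\text{if }1\le a\le2,\\ (a-1)/2&\text{if }a\ge2.\end{cases}
\]

\begin{theorem}\label{thm.main}
There is a polynomial $t_0$ such that the following hold for every total recursive $t\ge t_0$ and every rational $a>0$.

{\rm (i)} Every r.e.\ sequence satisfying {\rm (\ref{eq.hyp})} has, for infinitely many $n$,
\[
C(\chi_{1:n})\le\tfrac12\log n+b(a)\log\log n+O(1)
\]
{\rm (}Lemma~\ref{lem.upper}{\rm )}.

{\rm (ii)} If $a\ge1$, then some r.e.\ sequence satisfying {\rm (\ref{eq.hyp})} has, for every $n$,
\[
C(\chi_{1:n})\ge\tfrac12\log n+b(a)\log\log n-O(1).
\]
If $a<1$, this holds with a further $2\log\log\log n$ subtracted {\rm (}Lemma~\ref{lem.lower}{\rm )}.

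{\rm (iii)} Let $a<1$. Every r.e.\ sequence with $C^t(\chi_{1:n}|n)\ge n-O(n^a)$ has $C(\chi_{1:n})\le\frac{1+a}2\log n+O(1)$ for infinitely many $n$, and some such sequence has $C(\chi_{1:n})\ge\frac{1+a}2\log n-O(1)$ for every $n$ {\rm (}Lemmas~\ref{lem.point} and~\ref{lem.lower}{\rm )}.

{\rm (iv)} Let $f$ be total recursive and nondecreasing, with $\log n\le f(n)\le n$ and $f(2n)=O(f(n))$. Every r.e.\ sequence with $C^t(\chi_{1:n}|n)\ge n-O(f(n))$ has, for every $n$,
\begin{align*}
C(\chi_{1:n}|n)&\le\tfrac12\log n+\tfrac12\log f(n)+O(1),\\
C(\chi_{1:n})&\le\tfrac32\log n+\tfrac12\log f(n)+O(1).
\end{align*}
Some such sequence attains each of these bounds, up to an additive constant, for infinitely many $n$ {\rm (}Lemmas~\ref{lem.point} and~\ref{lem.io}{\rm )}.
\end{theorem}

As in \cite{DKV09}, the sequences we construct depend on $t$, while their lower bounds on $C^t$ do not. The additive constants in the bounds on $C$ depend on the sequence.

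The coefficient $\frac12$ has a simple cause: an incompressible string has about $n/2\pm\sqrt n$ ones. The value of $b(a)$ for $a<2$ lies deeper. It comes from the interaction of many different lengths during the enumeration, and it is the main point of the paper.

Our second theorem treats sequences that are $t$-random, meaning that no martingale computable in time $O(t(n))$ is unbounded on them. For prefix complexity it gives an exact criterion.

\begin{theorem}\label{thm.random}
Let $g:\mathbb N\to\mathbb N$ be total recursive and nondecreasing. The following are equivalent {\rm (}Lemmas~\ref{lem.conv} and~\ref{lem.div}{\rm )}.

{\rm (i)} For every total recursive $t$ there is a $t$-random r.e.\ sequence with $K(\chi_{1:n})\ge g(n)-O(1)$ for every $n$.

{\rm (ii)} $\sum_{n\ge1}4^{g(n)}/n^2<\infty$.
\end{theorem}

Thus $\frac12\log n-\frac12\log\log n$ is impossible, while $\frac12\log n-\frac12\log\log n-\log\log\log n$ is possible.

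Section~\ref{sec.prelim} fixes notation. Section~\ref{sec.finite} contains the combinatorial argument, and Section~\ref{sec.infinite} derives the upper bounds. Section~\ref{sec.constr} gives the matching examples. Theorem~\ref{thm.random} is proved in Section~\ref{sec.random}.

\section{Preliminaries}\label{sec.prelim}

Logarithms are binary, and inequalities with $O$-terms are meant for sufficiently large arguments. We assume that $U$ simulates every machine with a constant increase in program length and a polynomial increase in time.

For strings of equal length, $x\le x'$ means that $x_i\le x'_i$ for every $i$. An enumeration of an r.e.\ sequence $\chi$ gives {\em approximations} to $\chi_{1:n}$. They increase in this order, and the last one is $\chi_{1:n}$. Hence $\chi_{1:n}$ can be computed from $n$ and its number of ones.

For a {\em level} $k\ge1$, {\em block} $k$ consists of the positions $4^{k-1}+1,\ldots,4^k$. Let $S_k(x)$ be the number of ones among the first $4^k$ bits of $x$, and put
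\[
y_k(x)=\frac{S_k(x)-4^k/2}{2^k}.
\]
Let $\lambda$ be the uniform measure. A set of strings of equal length is identified with the set of their infinite extensions. We use Hoeffding's inequality \cite{Ho63} in the form
\begin{equation}\label{eq.hoeff}
\lambda\Bigl\{x:\Bigl|\sum_ic_i(x_i-\tfrac12)\Bigr|\ge R\Bigr\}\le2\exp\Bigl(-2R^2\Big/\sum_ic_i^2\Bigr).
\end{equation}
Also, for every modulus $q\ge1$, residue $r$, and string $u$ of length $4^{k-1}$,
\begin{equation}\label{eq.res}
\Bigl|\,\lambda\bigl(S_k(x)\equiv r\ (\mathrm{mod}\ q)\ \big|\ x\text{ begins with }u\bigr)-\frac1q\,\Bigr|\le2^{1-k}.
\end{equation}
Indeed, the distribution of the number of ones in block $k$ is unimodal, with maximum at most $(3\cdot4^{k-1})^{-1/2}\le2^{1-k}$. So it is a nonnegative combination of indicator functions of intervals, with coefficients summing to at most $2^{1-k}$. An interval of $l$ integers meets each residue class in between $l/q-1$ and $l/q+1$ points, and (\ref{eq.res}) follows.

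A {\em martingale} is a function $M\ge0$ on strings with $M(x0)+M(x1)=2M(x)$. It is {\em recursive} if its values can be computed to any given precision. A sequence is {\em $t$-random} if every rational-valued martingale computable in time $O(t(|x|))$ is bounded on its initial segments. Section~\ref{sec.random} uses two standard facts \cite{Sc71,AM97,DH10}. For every total recursive $t$, some positive, rational-valued, exactly computable martingale is unbounded on all sequences that are not $t$-random. Conversely, every recursive martingale is bounded on all $t$-random sequences, for a suitable total recursive $t$.

\section{Finite Strings}\label{sec.finite}

Fix a rational $a>0$ and an integer $c\ge1$. For an even number $L\ge2$ we consider strings $x$ of length $16^L$ and the set of levels $E=\{L+1,\ldots,2L\}$. Put
\[
R=\lceil cL^{(a+1)/2}\rceil,\qquad m=\min\{L,\lceil c(1+L^{a-1})\rceil\},\qquad Q=\lceil2^LR/L\rceil,
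\]
and
\[
Y(x)=\sum_{k\in E}y_k(x),\qquad H_k(x)=\lfloor S_k(x)/2^{k-L}\rfloor\quad(k\in E).
\]
The numbers $H_k$ measure the counts at the different levels on a common scale. We call $x$ {\em regular} if

\smallskip
(R1) $|Y(x)|\le R$, and

(R2) each residue modulo $Q$ is taken by $H_k(x)$ for at most $m$ levels $k\in E$.

\begin{lemma}\label{lem.regular}
There is a polynomial $t_0$, independent of $a$, with the following property. If a sequence $\chi$ satisfies {\rm (\ref{eq.hyp})} for some $t\ge t_0$, then there is a $c$ such that $\chi_{1:16^L}$ is regular for all sufficiently large even $L$.
\end{lemma}

\begin{proof}
Let $n=16^L$. A string that is not regular lies in one of the sets
\begin{align*}
V(R)&=\{x\in\{0,1\}^n:|Y(x)|>R\},\\
V(Q,q,m)&=\{x\in\{0,1\}^n:H_k(x)\equiv q\ (\mathrm{mod}\ Q)\text{ for more than $m$ levels }k\in E\},
\end{align*}
where $0\le q<Q$. For large $L$ all parameters are at most $n$.

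Membership in either kind of set can be decided in one pass over $x$ with two counters bounded by $2n$. The first holds the number of ones read so far. The second holds either the partial sum of the integers $2^{2L-k}S_k(x)$, or the number of levels found with residue $q$. By dynamic programming over the counters we can count the members with a given prefix. So from $n$ and the parameters we can compute the member of a given lexicographic rank in time polynomial in $n$.

Suppose that $\chi_{1:n}$ lies in such a set $V$, whose parameters have total binary length $\ell$, and that $\lambda(V)\le2^{-D}$ for an integer $0\le D\le n/2$. Write the rank of $\chi_{1:n}$ in $V$ with exactly $n-D$ bits. Let $r<n$ be the number formed by the first $\log n$ of these bits, and put $n'=n+r$. From $n'$ we recover $n$ and $r$. Given $n'$, the string $\chi_{1:n'}$ is therefore described by the parameters in self-delimiting form, the remaining bits of the rank, and the last $r$ bits of $\chi_{1:n'}$. For a fixed polynomial $t_0$ this gives
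\[
C^{t_0}(\chi_{1:n'}|n')\le n'-\log n-D+O(\ell).
\]
Since $n\le n'<2n$, comparison with (\ref{eq.hyp}) yields
\begin{equation}\label{eq.D}
D=O(L^a+\ell),
\end{equation}
with a constant that does not depend on $c$. It remains to estimate the measures.

We have $Y(x)=\sum_ic_i(x_i-\frac12)$, where $c_i$ is the sum of $2^{-k}$ over the $k\in E$ with $4^k\ge i$. Thus $c_i\le2^{-L}$ for $i\le4^{L+1}$, and $c_i\le2^{1-k}$ for $i$ in block $k$. Hence $\sum_ic_i^2\le4L$, and by (\ref{eq.hoeff}),
\[
\lambda(V(R))\le2\exp\bigl(-R^2/(2L)\bigr)\le2^{1-c^2L^a/2}.
\]
Here $\ell=O(\log L)=o(L^a)$. If $c$ is large enough, then (\ref{eq.D}) shows that $\chi_{1:n}\notin V(R)$ for all large $L$.

If $m=L$, then (R2) is trivial. So assume $m\ge c(1+L^{a-1})$. The event $H_k\equiv q\pmod Q$ says that $S_k$ lies in one of $2^{k-L}$ residue classes modulo $2^{k-L}Q$. By (\ref{eq.res}), its probability given the first $4^{k-1}$ bits is at most $1/Q+2^{1-L}\le2^{-L/2}$ for large $L$. These bits determine $H_{k'}$ for every $k'<k$. Therefore, for large $L$,
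\[
\lambda(V(Q,q,m))\le\binom L{m+1}2^{-(m+1)L/2}\le2^{-mL/4}\le2^{-c(L+L^a)/4}.
\]
Here $\ell\le3L$ for large $L$. If $c$ is large enough, then (\ref{eq.D}) excludes these sets too.
\end{proof}

The next lemma follows an increasing sequence of regular strings and keeps a short list of guesses for each $H_k$, in such a way that some guess is always correct. By (R1), the average $H_k$ grows by only $O(Q)$, so lists of length $O(Q)$ clearly suffice. Condition (R2) saves a further factor $L/m$. We always guess at the level that lags furthest behind. Since few levels can be tied, a long run of failed guesses forces many levels to advance.

\begin{lemma}\label{lem.lists}
Let $B=\lceil19mQ/L\rceil$. There is an algorithm that is given $L$, receives regular strings $x^0\le x^1\le\cdots$ one at a time, and appends numbers to lists $T_k$ {\rm (}$k\in E${\rm )} such that

{\rm (i)} no list ever has more than $B$ entries;

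{\rm (ii)} after $x^s$ has been processed, $H_k(x^s)\in T_k$ for some $k\in E$.
\end{lemma}

\begin{proof}
Define the {\em height} of level $k$ in $x^s$ as
\[
h_k(x^s)=H_k(x^s)-Q\lfloor H_k(x^0)/Q\rfloor .
\]
Heights are nonnegative integers, are nondecreasing in $s$, and start below $Q$. By (R2), in each $x^s$ at most $m$ levels have the same height. Moreover,
\[
H_k(x^s)-H_k(x^0)\le2^L\bigl(y_k(x^s)-y_k(x^0)\bigr)+1 .
\]
Summing over $k$, and using (R1) for $x^0$ and $x^s$, gives
\begin{equation}\label{eq.sum}
\sum_{k\in E}h_k(x^s)\le LQ+2^{L+1}R+L\le4LQ.
\end{equation}
The lists start empty. A list is {\em full} when it has $B$ entries.

\smallskip
{\bf Algorithm} ${\cal A}(L)$, on receiving $x^s$:

{\bf Step 1.} If $H_k(x^s)\in T_k$ for some $k\in E$, then wait for the next string.

{\bf Step 2.} Otherwise, among the levels whose list is not full, take the first level $k$ of least height. Append $H_k(x^s)$ to $T_k$, and call $h_k(x^s)$ the height of this entry.
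{\bf End of Algorithm}
\smallskip

Items (i) and (ii) hold provided Step 2 always finds a list that is not full. We show that fewer than $L/2$ lists ever become full.

The heights of successive entries are nondecreasing, because the levels only rise and the set of available levels only shrinks. Furthermore, at most $m$ entries have any given height $v$. To see this, consider the moment when the first entry of height $v$ is made. Every available level then has height at least $v$. So a level that receives an entry of height $v$, then or later, has height exactly $v$ at that moment. There are at most $m$ such levels, and by Step 1 none of them receives the same entry twice.

Now suppose that an entry of height $v$ fills the $(L/2)$th list. By then at least $LB/2$ entries have been made, all with heights in $\{0,\ldots,v\}$. Hence $LB/2\le m(v+1)$. Just before this entry more than $L/2$ levels were available, all of height at least $v$. By (\ref{eq.sum}) we get $v\le8Q$. Therefore $B\le2m(8Q+1)/L\le18mQ/L$, contradicting the choice of $B$.
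\end{proof}

\section{From Finite Strings to Infinite Sequences}\label{sec.infinite}

\begin{lemma}\label{lem.upper}
Let $a>0$ be rational and $t\ge t_0$. If an r.e.\ sequence $\chi$ satisfies {\rm (\ref{eq.hyp})}, then $C(\chi_{1:4^k})\le k+b(a)\log k+O(1)$ for infinitely many $k$.
\end{lemma}

\begin{proof}
Take $c$ from Lemma~\ref{lem.regular}, and let $L$ range over $2,4,8,\ldots$. Each level $k\ge3$ lies in $\{L+1,\ldots,2L\}$ for exactly one such $L$. Regularity is decidable, so we can run ${\cal A}(L)$ on those approximations to $\chi_{1:16^L}$ that are regular. For large $L$ the last of them is $\chi_{1:16^L}$ itself. By Lemma~\ref{lem.lists} there are then a level $k$ with $L<k\le2L$ and an $i\le B$ such that $H_k(\chi)$ is the $i$th entry of $T_k$.

Let $r=S_k(\chi)\bmod2^{k-L}$. From the triple $(k,i,r)$ we compute $L$, run the algorithm until $T_k$ has $i$ entries, and obtain $S_k(\chi)=2^{k-L}H_k(\chi)+r$. This count determines $\chi_{1:4^k}$.

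For a given $k$, the number of pairs $(i,r)$ with $1\le i\le B$ and $0\le r<2^{k-L}$ is
\[
B2^{k-L}=O(2^kmR/L^2)=O\bigl(2^kL^{(a-3)/2}\min\{L,1+L^{a-1}\}\bigr)=O(2^kk^{b(a)}).
\]
List all triples recursively in order of increasing $k$. Since $\sum_{j\le k}2^jj^{b(a)}=O(2^kk^{b(a)})$, the position of our triple in this list can be written with $k+b(a)\log k+O(1)$ bits. Every large $L$ supplies such a level $k$.
\end{proof}

With $n=4^k$ this is item (i) of Theorem~\ref{thm.main}. The remaining upper bounds need only the number of ones at a single length. We enlarge the polynomial $t_0$, if necessary, to accommodate the decoding in the next proof.

\begin{lemma}\label{lem.point}
Let $t\ge t_0$, and let $f$ be total recursive and nondecreasing, with $f(n)\ge\log n$ for large $n$. Let $\chi$ be an r.e.\ sequence with $C^t(\chi_{1:n}|n)\ge n-O(f(n))$. Then the two upper bounds of Theorem~\ref{thm.main}{\rm (iv)} hold. Moreover, $C(\chi_{1:n})\le\frac12\log(nf(n))+O(1)$ whenever $n$ is a power of $4$.
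\end{lemma}

\begin{proof}
Let $S$ be the number of ones in $\chi_{1:n}$. Given $n$, this string can be computed in polynomial time from $S$ and its rank among the strings with $S$ ones. By (\ref{eq.hoeff}), such a description takes at most $n-2(S-n/2)^2/n+O(\log n)$ bits. Hence there is an integer $c$ such that, for large $n$,
\begin{equation}\label{eq.dev}
|S-n/2|\le c\sqrt{nf(n)}.
\end{equation}
The pair $(n,S)$ determines $\chi_{1:n}$. Given $n$, there are $O(\sqrt{nf(n)})$ possible values of $S$, which proves the first bound. In the list of all pairs satisfying (\ref{eq.dev}), ordered by $n$, our pair has position $O(n\sqrt{nf(n)})$. This proves the second bound. If we list only the pairs in which $n$ is a power of $4$, then the position is $O(\sqrt{nf(n)})$.
\end{proof}

\section{Matching Sequences}\label{sec.constr}

All our examples come from one scheme. Its first ingredient is a recursive sequence of powers of two $N_k$ with $1\le N_k\le4^{k-1}$. Put
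\[
\Lambda_k=\sum_{i=1}^kN_i^2/4^i .
\]
Cut block $k$ into $N_k$ {\em cells} of equal length. A {\em layout} chooses one position in each cell, called its {\em switch}, and fixes the bits at all other positions. Given a layout and numbers $0\le j_k<N_k$, we obtain a sequence $\chi$ as follows. We set $\chi_1=0$, set the first $j_k$ switches of block $k$ to $1$, and set its other switches to $0$. If the layout is recursive, then $j_k$ can be computed from $\chi_{1:n}$ whenever $4^k\le n<4^{k+1}$.

The second ingredient is a recursive partition of the levels into {\em groups}. Either all groups are finite intervals, or there is a single group. Each group $G$ has an infinite binary sequence $\alpha_G$. For $k\in G$, we let $j_k$ be the number whose binary digits are the first $\log N_k$ bits of $\alpha_G$. Probabilities and expectations involving $\chi$ refer to independent, uniformly distributed $\alpha_G$.

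To obtain an r.e.\ sequence, we enumerate for each $G$, uniformly, a set of {\em forbidden} prefixes whose extensions have measure less than $1$. We let $\alpha_G$ be the lexicographically least sequence without a forbidden prefix. The least sequences that avoid the prefixes enumerated so far increase lexicographically and converge to $\alpha_G$. Hence the approximations to each $j_k$ are nondecreasing, and switches change only from $0$ to $1$. So for a recursive layout the resulting $\chi$ is r.e. We call it the {\em leftmost sequence}.

\begin{lemma}\label{lem.layout}
For every positive recursive martingale $M$ there is a recursive layout such that, for every $k$,
\[
\mathbf E\sqrt{M(\chi_{1:4^k})}\le\sqrt{2M(\epsilon)}\;2^{\Lambda_k}.
\]
\end{lemma}

\begin{proof}
We lay out the cells from left to right. Let $\Psi$ be the expectation of $\sqrt{M(x)}$, where $x$ is the part of $\chi$ laid out so far. It is a positive real that we can compute to any precision. Initially $\Psi=\sqrt{M(0)}\le\sqrt{2M(\epsilon)}$.

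Let the next cell have length $s$. For the moment, fix the $\alpha_G$, and with them $x$ and the value $\sigma$ of the next switch. Choose the position of the switch and the other $s-1$ bits uniformly at random. The cell then shows the string $v$ with probability $2^{-s}\cdot2\#_\sigma(v)/s$, where $\#_\sigma(v)$ counts the occurrences of $\sigma$ in $v$. By the Cauchy--Schwarz inequality,
\begin{align*}
\sum_v2^{-s}\frac{2\#_\sigma(v)}s\sqrt{M(xv)}
&\le\Bigl(\sum_v2^{-s}M(xv)\Bigr)^{1/2}\Bigl(\sum_v2^{-s}\frac{4\#_\sigma(v)^2}{s^2}\Bigr)^{1/2}\\
&=\sqrt{M(x)}\,\sqrt{1+1/s}.
\end{align*}
Now average over the $\alpha_G$. It follows that some choice for the cell multiplies $\Psi$ by at most $\sqrt{1+1/s}$, and hence by strictly less than $\exp(1/(2s))$. A strict inequality between computable reals can be verified, so we can find a choice with the latter property.

In block $k$ we have $s=3\cdot4^{k-1}/N_k$. Its $N_k$ cells together multiply $\Psi$ by at most $\exp(\frac23N_k^2/4^k)\le2^{N_k^2/4^k}$.
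\end{proof}

\begin{corollary}\label{cor.layout}
Let $t$ be total recursive and let $p_1,p_2,\ldots$ be a recursive sequence of natural numbers. Put $d_k=2(\lceil\Lambda_k\rceil+p_k+\lceil\log k\rceil+2)$. There is a recursive layout such that, for each $k$, the statement
\begin{equation}\label{eq.good}
C^t(\chi_{1:n}|n)\ge n-2k-d_k\quad\text{for every $n$ in block $k$}
\end{equation}
fails with probability less than $2^{-p_k}$. In particular, if $\chi_{1:4^k}$ depends on at most $p_k$ bits of the $\alpha_G$, then {\rm (\ref{eq.good})} holds for every choice of the $\alpha_G$.
\end{corollary}

\begin{proof}
Let $V_k$ be the set of strings of length $4^k$ that violate (\ref{eq.good}). It can be computed from $k$, and counting programs gives $\lambda(V_k)\le4^k2^{-2k-d_k}=2^{-d_k}$. Therefore
\[
M(x)=1+\sum_kk^{-2}2^{d_k}\lambda(V_k|x)
\]
is a recursive martingale with $M(\epsilon)\le3$ and $M\ge2^{d_k}/k^2$ on $V_k$. By Lemma~\ref{lem.layout} and Markov's inequality, $\chi_{1:4^k}\in V_k$ has probability at most $\sqrt6\,2^{\Lambda_k}k2^{-d_k/2}<2^{-p_k}$. A nonempty event that depends on at most $p_k$ bits has probability at least $2^{-p_k}$.
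\end{proof}

Note that $2k<\log n+2$ for $n$ in block $k$. The size of the groups now has to be balanced. Small groups make $p_k$ large, while the levels of a large group must share the measure that may be forbidden.

\begin{lemma}\label{lem.lower}
For every total recursive $t$, the sequences claimed in items {\rm (ii)} and {\rm (iii)} of Theorem~\ref{thm.main} exist.
\end{lemma}

\begin{proof}
In each case we choose recursive rationals $\beta_k>0$ with $\sum_{k\in G}\beta_k\le\frac14$ for every group $G$. For $k\in G$ we forbid the prefixes of length $\log N_k$ that give $C(j_k)<\log(\beta_kN_k)$. There are fewer than $2\beta_kN_k$ of them, so the forbidden measure is at most $\frac12$ in each group. The leftmost sequence then satisfies
\begin{equation}\label{eq.low}
C(\chi_{1:n})\ge\log(\beta_kN_k)-O(1)\qquad(4^k\le n<4^{k+1}).
\end{equation}

For item (ii), let $N_k$ be the largest power of two not exceeding $\min\{4^{k-1},2^kk^{(a-1)/2}\}$. Then $\Lambda_k=O(k^a)$.

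{\em Case $a\ge1$.} Let $e=\max\{0,2-a\}$. Cut each interval of levels $[2^r,2^{r+1})$ into groups of size $\lceil2^{re}\rceil$, of which the last may be smaller. Put
\[
p_k=\sum_{G:\ \min G\le k}2\max G .
\]
Since $\log N_i\le2i$, the string $\chi_{1:4^k}$ depends on at most $p_k$ bits. The $r$th interval contains at most $\lceil2^{r(1-e)}\rceil$ groups, and $e\le1$, so $p_k=O(k^{2-e})=O(k^a)$. By Corollary~\ref{cor.layout}, (\ref{eq.hyp}) holds for every choice of the $\alpha_G$. Take $\beta_k=1/(4|G|)$ for $k\in G$. Then (\ref{eq.low}) gives
\[
C(\chi_{1:n})\ge k+\Bigl(\frac{a-1}2-e\Bigr)\log k-O(1)=\tfrac12\log n+b(a)\log\log n-O(1).
\]

{\em Case $a<1$.} Use a single group and $p_k=2\lceil\log k\rceil+3$. Then $d_k=O(k^a)$. In addition to the prefixes above, forbid those that make (\ref{eq.good}) fail for some $k$. They can be enumerated, and they add measure at most $\sum_k1/(8k^2)<\frac14$. So the leftmost sequence exists and satisfies (\ref{eq.hyp}). Take $\beta_k=\gamma/(k\lceil\log(k+1)\rceil^2)$ with a sufficiently small rational $\gamma>0$. Then (\ref{eq.low}) gives
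\[
C(\chi_{1:n})\ge k+\frac{a-3}2\log k-2\log\log k-O(1),
\]
as required.

For item (iii), let every level be its own group. Take $\beta_k=\frac14$ and $p_k=k(k+1)$, and let $N_k$ be the largest power of two not exceeding $\min\{4^{k-1},2^{(1+a)k}\}$. Then $d_k=O(4^{ak})$, and (\ref{eq.good}) holds for every choice of the $\alpha_G$. So $C^t(\chi_{1:n}|n)\ge n-O(n^a)$, and (\ref{eq.low}) gives $C(\chi_{1:n})\ge\frac{1+a}2\log n-O(1)$.
\end{proof}

\begin{lemma}\label{lem.io}
For every total recursive $t$, the sequence claimed in item {\rm (iv)} of Theorem~\ref{thm.main} exists.
\end{lemma}

\begin{proof}
Recursively choose levels $2\le k_1<k_2<\cdots$ with $k_{i+1}\ge2k_i$ and $f(4^{k_{i+1}})\ge2f(4^{k_i})$. At these levels let $N_k$ be the largest power of two not exceeding $2^{k-2}\sqrt{f(4^k)}$. Elsewhere let $N_k=1$. Every level is its own group, and $p_k=\sum_{i\le k}\log N_i\le4k$. Since $\Lambda_k=O(f(4^k))$, Corollary~\ref{cor.layout} gives $C^t(\chi_{1:n}|n)\ge n-O(f(n))$ for every choice of the $\alpha_G$.

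At a chosen level $k$, forbid the value $j$ for $j_k$ if $C(j|4^k)<\log N_k-2$. Also forbid it if $C(\langle j,n\rangle)<\log N_k+2k-2$ for every $n$ with $4^k\le n<2\cdot4^k$. Both conditions are r.e., and by counting programs each forbids fewer than $N_k/4$ values.

The leftmost sequence has $C(\chi_{1:4^k}|4^k)\ge\log N_k-O(1)$. For some $n$ with $4^k\le n<2\cdot4^k$ it also has $C(\chi_{1:n})\ge\log N_k+2k-O(1)$, because $\chi_{1:n}$ determines the pair $\langle j_k,n\rangle$. Finally, $\log N_k=\frac12\log(nf(n))-O(1)$ throughout this range of $n$.
\end{proof}

\section{Time-Bounded Random Sequences}\label{sec.random}

Let $g$ be as in Theorem~\ref{thm.random}. Since $g$ is nondecreasing, $\sum_n4^{g(n)}/n^2$ converges if and only if $\sum_k4^{g(4^k)-k}$ converges.

\begin{lemma}\label{lem.conv}
If the series converges, then for every total recursive $t$ there is a $t$-random r.e.\ sequence with $K(\chi_{1:n})\ge g(n)-O(1)$.
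\end{lemma}

\begin{proof}
Use a single group, with sequence $\alpha$, and $N_k=\min\{4^{k-1},2^{g(4^{k+1})}\}$. Then $\Lambda=\sup_k\Lambda_k$ is finite, and $\log N_k=g(4^{k+1})$ for large $k$.

Let $M$ be a positive, rational-valued, exactly computable martingale that is unbounded on every sequence that is not $t$-random. Choose an integer $\theta\ge32M(\epsilon)4^\Lambda$. Let $M'$ follow $M$ until it first reaches a value at least $\theta$, and stay constant afterwards. Apply Lemma~\ref{lem.layout} to $M'$. For every $k$, the probability that $M$ reaches $\theta$ within the first $4^k$ bits of $\chi$ is at most $2^\Lambda\sqrt{2M(\epsilon)/\theta}\le\frac14$. So the probability that it ever does is at most $\frac14$.

Forbid the prefixes of $\alpha$ that cause this. Also forbid every prefix $u$ with $K(u)<|u|-2$. By Kraft's inequality these add measure at most $\frac14$. The leftmost sequence is r.e.\ and $t$-random. For $4^k\le n<4^{k+1}$, the string $\chi_{1:n}$ determines the first $\log N_k$ bits of $\alpha$. Hence $K(\chi_{1:n})\ge\log N_k-O(1)\ge g(n)-O(1)$.
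\end{proof}

\begin{lemma}\label{lem.div}
If the series diverges, then there is a total recursive $t$ such that every $t$-random r.e.\ sequence has $\liminf_n\bigl(K(\chi_{1:n})-g(n)\bigr)=-\infty$.
\end{lemma}

\begin{proof}
Put $\eta_k=\min\{1,2^{g(4^k)-k}\}$. The series $\sum_k\eta_k^2$ diverges, and it still diverges when restricted to the levels with $\eta_k\ge1/k$. For each $r\ge1$, compute a finite set $E_r$ of such levels, all at least $16^r$, with
\[
16^r\le\sum_{k\in E_r}\eta_k^2\le16^r+1 .
\]
Define
\[
W_r(x)=\sum_{k\in E_r}\eta_ky_k(x),\qquad q_{r,k}=\Bigl\lceil\frac{16^r}{r\eta_k^2}\Bigr\rceil\quad(k\in E_r).
\]
Let $V_r$ be the set of sequences $x$ such that either $|W_r(x)|>r4^r$, or there is no $k\in E_r$ for which $q_{r,k}$ divides $S_k(x)$.

We first bound $\lambda(V_r)$. The covariance of $y_k$ and $y_l$ is $\frac142^{-|k-l|}$, so $W_r$ has variance at most $\frac34\sum_{k\in E_r}\eta_k^2\le16^r$. By Chebyshev's inequality, the first alternative has probability at most $r^{-2}$.

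For $k\in E_r$ we have $k\ge16$ and $q_{r,k}\le k^3\le2^{k-2}$. By (\ref{eq.res}), given the first $4^{k-1}$ bits, $q_{r,k}$ divides $S_k$ with probability at least $1/(2q_{r,k})\ge r\eta_k^2/(4\cdot16^r)$. So the second alternative has probability at most $\exp(-r/4)$.

Thus $\lambda(V_r)=O(r^{-2})$, and $\sum_r\sqrt r\,\lambda(V_r|x)$ is a recursive martingale. It is unbounded on every sequence that lies in infinitely many $V_r$. Hence, for a suitable $t$, every $t$-random sequence lies in only finitely many.

Let $\chi$ be r.e.\ and $t$-random. For each $r$, watch those approximations $x$ to the first $4^{\max E_r}$ bits of $\chi$ that satisfy $|W_r(x)|\le r4^r$. Whenever $k\in E_r$ and $q_{r,k}$ divides $S_k(x)$, request a prefix-free description of $x_{1:4^k}$ of length $\log(\eta_k2^k)-r$. For given $r$ and $k$, no string is requested twice.

Let $\nu_k$ be the number of requests for $r$ and $k$ other than the first. Between the first and the last watched approximation, $S_k$ grows by at least $\nu_kq_{r,k}$, while $W_r$ grows by at most $2r4^r$. Therefore
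\[
2r4^r\ge\sum_{k\in E_r}\frac{\nu_kq_{r,k}\eta_k}{2^k}\ge\frac{16^r}r\sum_{k\in E_r}\frac{\nu_k}{\eta_k2^k}.
\]
Giving a request of length $l$ the weight $2^{-l}$, the total weight for $r$ is at most
\[
2^r\sum_{k\in E_r}\frac{\nu_k+1}{\eta_k2^k}\le2r^22^{-r}+2^r\sum_{k\ge16^r}k2^{-k}.
\]
This is summable over $r$. By the Kraft--Chaitin theorem \cite{DH10}, an r.e.\ set of requests of finite total weight is met by $K$ up to an additive constant. For every large $r$ we have $\chi\notin V_r$, so a request is made for $\chi_{1:4^k}$ with some $k\in E_r$. For this $k$ we obtain $K(\chi_{1:4^k})\le g(4^k)-r+O(1)$.
\end{proof}

\section{Conclusions}

For r.e.\ sequences, raising the time-bounded lower bound of \cite{DKV09} to $n-O(\log n)$ has an exact price. The complexity that can be maintained at every length drops from Barzdins's $\log n$ to $\frac12\log n-\log\log n$. The complexity that can be reached infinitely often drops from Kummer's $2\log n$ to $\frac32\log n+\frac12\log\log n$.

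One gap remains. For $0<a<1$, items (i) and (ii) of Theorem~\ref{thm.main} determine the coefficient of $\log\log n$, but they differ by $2\log\log\log n$.

Theorem~\ref{thm.main} also holds with a total recursive space bound, at least a fixed polynomial, in place of $t$. The upper bounds use only polynomial-time decoders. The constructions use only that the bounded complexity is recursive and that there are fewer than $2^l$ programs of length less than $l$.

\end{document}
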